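# An exact approximation threshold for quadratic minimization on Stiefel manifolds with a fixed number of low eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately $\frac12\operatorname{tr}(X^\top AXC)-\operatorname{tr}(B^\top X)$, with $A$ symmetric and $C\succ0$, can be minimized over orthonormal $r$-frames in polynomial time. Let $d_1\le\dots\le d_n$ be the eigenvalues of $A$, and let $k$ of them lie strictly below $d_r$. Chen, Cheng and Holtz showed that "qualified critical points" are global minimizers when $k=0$. In general, their error is at most $2\omega$, where $\omega=k(d_r-d_1)\|C\|_2$.

For every fixed $k\ge1$, we show that, unless P = NP, the threshold for the additive error in polynomial time is exactly $\gamma\omega$, where

$$\gamma=\max_{0\le \ell\le1}\left(\ell-\ell^2+\ell^4/8\right)=0.2590\ldots.$$

For each fixed $\varepsilon>0$, error $(\gamma-\varepsilon)\omega$ is NP-hard to achieve, even when $C=I$ and the data are polynomially bounded. Error $(\gamma+\varepsilon)\omega$ is achieved by a deterministic polynomial-time algorithm, which solves regularized problems and then applies at most $k$ plane rotations.

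## 1 Introduction

Quadratic objectives with orthogonality constraints arise in Procrustes analysis, in relaxations of the quadratic assignment problem, and in semi-supervised graph embedding. For $n\ge r$, let $St(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}$. We consider

$$f^*=\min_{X\in St(n,r)}\Big\{f(X)=\tfrac12\operatorname{tr}(X^\top AXC)-\operatorname{tr}(B^\top X)\Big\},\tag{1}$$

where $A$ is symmetric and $C\succ0$. Let $d_1\le\dots\le d_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_1,\dots,v_n$, and let $V_g=[v_1,\dots,v_r]$.

Chen, Cheng and Holtz [CCH24] call $X\in St(n,r)$ a *qualified critical point* if $AXC-B=X\Lambda$ for a symmetric $\Lambda\preceq d_rC$. When $d_1=d_r$, such a point is a global minimizer. This extends facts known for the sphere [HP05] and for $C=I$ [ZQD07]. When $d_1<d_r$, their sequential subspace method (SSM) raises the low eigenvalues to $d_r$ and solves a sequence of regularized problems. They describe qualified critical points as nearly globally optimal. We ask how near to the optimum this method, or any efficient method, can be guaranteed to come.

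The regularization supplies the unit of error. Let

$$k=\#\{i:d_i<d_r\},\qquad \omega=k\,(d_r-d_1)\,\|C\|_2.\tag{2}$$

Thus $k$ is the rank of the regularizing term. The quantity $\omega$ involves neither $B$ nor the eigenvalues above $d_r$. A qualified critical point has error at most $2\omega$, and a single regularized solve has error at most $\omega/2$ (Prop. 2.3).

The complexity of (1) has been studied only recently. General quadratics on $St(n,r)$ are NP-hard to minimize [LLT26]. They become tractable when the linear term dominates sufficiently, and are hard to approximate additively at a nearby scale [TKLL26]. These reductions do not have the form (1), nor does the nonsymmetric problem of [NS27]. For (1) itself, Chen and Xia [CX26] prove NP-hardness with $n=r$ and $B$ of rank one, and Shu [Shu26] proves it with $C=I$ and $r=n-1$. Both use numbers of exponential magnitude, and Shu notes that his proof gives no interesting hardness of approximation. Semidefinite rounding [Nem07, So11, NRV14] gives multiplicative guarantees for a shifted objective. The resulting additive errors grow with $d_n$ and $\|B\|$, and can be arbitrarily large compared with $\omega$.

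Our contributions are the following. Let $\ell_*=0.5391\ldots$ be the root of $\ell^3-4\ell+2$ in $[0,1]$, and put

$$\gamma=\max_{0\le\ell\le1}\left(\ell-\ell^2+\ell^4/8\right)=\tfrac34\ell_*-\tfrac12\ell_*^2=0.2590\ldots.\tag{3}$$

- **Lower bound (Theorem 1).** For fixed $k\ge1$ and $\varepsilon>0$, error $(\gamma-\varepsilon)\omega$ is NP-hard to achieve. The hard instances have $C=I$ and polynomially bounded data. They also satisfy the two assumptions in the convergence theorem of [CCH24], namely $d_r<d_{r+1}$ and nonsingularity of $V_g^\top BC^{-1}$. In particular, the global optimality available for $d_1=d_r$ cannot be attained efficiently, even approximately, once a single eigenvalue drops below $d_r$, unless P = NP.
- **Matching algorithm (Theorem 2).** For fixed $k\ge1$ and $\varepsilon>0$, error $(\gamma+\varepsilon)\omega$ is achievable in deterministic polynomial time, for all rational $A$, $B$ and $C\succ0$. Both $n$ and $r$ are part of the input.

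Section 2 collects the facts we need about regularized problems. Section 3 proves the lower bound, and Section 4 gives the algorithm. The appendix treats a combinatorial estimate and finite precision.

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and use $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The Euclidean norm of a vector is $|\cdot|$, and $[m]=\{1,\dots,m\}$. Notation introduced in Section 3 or Section 4 is local to that section.

## 2 Qualified critical points and regularized problems

Assume $k\ge1$. Shifting $A$ by a multiple of $I$ changes $f$ by a constant on $St(n,r)$. After a shift and a rescaling, we may therefore assume

$$d_r=0,\qquad d_1=-1,\qquad \|C\|_2=1,$$

so that $\omega=k$. Write

$$A=\widetilde A-VV^\top,\qquad V=[\sqrt{-d_1}\,v_1,\dots,\sqrt{-d_k}\,v_k].$$

Then $\widetilde A\succeq0$, $\dim\ker\widetilde A\ge r$ and $\|V\|_2=1$.

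### 2.1 Convex relaxation

The first proposition is the exactness of the relaxation in [CCH24, Theorem 2]. We include a constructive proof.

**Proposition 2.1.** *Suppose the system matrix has at least $r$ nonpositive eigenvalues. For each $X$ with $X^\top X\preceq I$, there is $X'\in St(n,r)$ with $f(X')\le f(X)$.*

*Proof.* Write $I-X^\top X$ as a sum of at most $r$ terms $gg^\top$ with $g\neq0$, and treat them in turn. The condition $X^\top u\in\operatorname{span}\{g\}$ consists of $r-1$ linear equations. It therefore has a unit solution $u$ in the range of $V_g$, say with $X^\top u=\alpha g$. Then

$$(X+tug^\top)^\top(X+tug^\top)=X^\top X+(2\alpha t+t^2)gg^\top .$$

The equation $2\alpha t+t^2=1$ has one positive and one negative root. The function $t\mapsto f(X+tug^\top)$ is concave, since $u^\top Au\le0$. Hence one of the two roots does not increase $f$. ∎

### 2.2 Regularized problems

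Suppose $X_0\in St(n,r)$ satisfies $AX_0C+X_0S=B$ with $S$ symmetric. Then $X_0$ is qualified exactly when $S\succeq0$. For $X\in St(n,r)$ and $\Delta=X-X_0$, we have $X_0^\top\Delta+\Delta^\top X_0=-\Delta^\top\Delta$, and so

$$f(X)-f(X_0)=\tfrac12\langle\Delta,A\Delta C+\Delta S\rangle.\tag{4}$$

Put $\xi(X)=C^{1/2}X^\top V$, and note that $\|\xi(X)\|^2\le k$ on $St(n,r)$. For $P\in\mathbb R^{r\times k}$, define

$$f_P(X)=f(X)+\tfrac12\|\xi(X)-P\|^2=\tfrac12\langle X,\widetilde AXC\rangle-\langle B_P,X\rangle+\tfrac12\|P\|^2,\tag{5}$$

where $B_P=B+VP^\top C^{1/2}$. The choice $P=0$ gives the regularized problem of [CCH24], and $P=\xi(X_0)$ gives their surrogate model at $X_0$.

**Proposition 2.2.** *Let $X_P$ minimize $f_P$ on $St(n,r)$. There is $S\succeq0$ such that, for all $X\in St(n,r)$,*

$$f_P(X)-f_P(X_P)=\tfrac12q(X-X_P),\qquad q(\Delta):=\langle\Delta,\widetilde A\Delta C+\Delta S\rangle.\tag{6}$$

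*Proof.* By Prop. 2.1, $X_P$ also minimizes the convex function $f_P$ over $\{\|X\|_2\le1\}$. Hence $G=B_P-\widetilde AX_PC$ satisfies $\langle G,X_P\rangle=\|G\|_*$. This gives $G=X_PS$ with $S=(G^\top G)^{1/2}$. Now apply (4) to $f_P$. ∎

**Proposition 2.3.** *Every qualified critical point has error at most $2\omega$. Every minimizer of the regularized problem has error at most $\omega/2$. Both bounds are attained for $k=1$.*

*Proof.* At a qualified point, (4) is at least $-\frac12\|\xi(X)-\xi(X_0)\|^2\ge-2k$. The second bound follows from $0\le f_0-f\le k/2$.

For equality, take $A=\operatorname{diag}(-1,0,0)$ and $C=I_2$. With $B=[e_1,e_2]$, the point $[-e_1,e_2]$ is qualified and has error $2$, as in the example of [CCH24]. With $B=0$, the point $[e_2,e_3]$ minimizes $f_0$ and has error $1/2$. ∎

## 3 Hardness of approximation

**Theorem 1.** *Fix $k\ge1$ and $\varepsilon>0$. Given rational $A$, $B$ and $\mu$, with $C=I$, it is NP-hard to distinguish*

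$$f^*\le\mu\qquad\text{from}\qquad f^*>\mu+(\gamma-\varepsilon)k .$$

*This holds even when*

- *$A$ is diagonal, $d_1=\dots=d_k=-1$ and $d_{k+1}=\dots=d_r=0<d_{r+1}$;*
- *$V_g^\top B$ is nonsingular;*
- *all numerators and denominators in $A$ and $B$ are bounded by a polynomial in $n$.*

*Consequently, unless P = NP, no polynomial-time algorithm always returns $X\in St(n,r)$ with $f(X)\le f^*+(\gamma-\varepsilon)\omega$.*

We first describe the mechanism. A block $Z_1$ of $X$ gains by turning toward $V$. A second, rescaled block $Z_2$ pays $\frac\kappa2\|Z_2-U_0\|^2$ for leaving a fixed frame $U_0$ orthogonal to $V$. The rest of the instance approximately enforces

$$Z_1^\top Z_1=Z_1^\top Z_2=I,\qquad Z_2^\top Z_2=I+W,$$

where $W$ ranges over an affine space that encodes a graph. Thus $W=(Z_2-Z_1)^\top(Z_2-Z_1)$. If the space contains a suitable matrix of rank $k$, then $Z_2$ can lag behind while $Z_1$ turns. Otherwise $Z_2$ has to follow $Z_1$, which costs more.

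Fix a rational $\kappa\in[1/2,1]$ and a small $\eta>0$ with $1/\eta$ an integer. Both are chosen at the end. Put $y=\kappa/(1+\kappa)$ and $t=1-y^2$.

### 3.1 An affine space of Gram matrices

We use the theorem of Håstad [Hås99], derandomized by Zuckerman [Zuc07], in its gap form. For each fixed $\beta>0$, it is NP-hard to distinguish $\nu$-vertex graphs with independence number at least $\nu^{1-\beta}$ (*yes-instances*) from those with independence number at most $\nu^\beta$ (*no-instances*). Take $\beta=\eta/16$. We may assume that $\nu$ exceeds any given constant.

Let $h=\lceil\sqrt\nu\rceil$ and $m=kh\nu$. Index the coordinates of $\mathbb R^m$ by triples $(a,b,i)\in[k]\times[h]\times[\nu]$. Two distinct triples $(a,b,i)$ and $(a',b',i')$ *conflict* if $a\ne a'$, or $i=i'$, or $ii'$ is an edge. A *cell* is a set $\{(a,b)\}\times[\nu]$.

Let $\mathcal V$ be the space of symmetric $m\times m$ matrices that vanish at conflicting pairs and whose diagonal sums to zero on each cell. Put $W_0=\frac t{h\nu}I_m$.

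**Proposition 3.1.**

1. *For a yes-instance, there is $R\in St(m,k)$ with $tRR^\top\in W_0+\mathcal V$.*
2. *For a no-instance, every $W\in W_0+\mathcal V$ with $W\succeq-I/m$ satisfies $W\preceq\eta I$.*

The proof is in Appendix A.1.

### 3.2 Encoding a linear subspace

From now on, $\widetilde O(x)$ denotes a scalar or matrix of norm at most $m^cx$, where $c$ is an absolute constant.

Let $N=m^2$. For $Y\in\mathbb R^{m\times m}$, put

$$\Omega(Y)=\begin{pmatrix}0&\operatorname{diag}(\operatorname{vec}Y)\\-\operatorname{diag}(\operatorname{vec}Y)&0\end{pmatrix}\in\mathbb R^{2N\times2N}.$$

These are exactly the skew-symmetric matrices that commute with $\Gamma=\operatorname{diag}(1,\dots,N,1,\dots,N)$.

Define $F,G\in\mathbb R^{2N\times m}$ as follows. Row $(p,q)$ of the upper half of $F$ is $e_p^\top$, row $(p,q)$ of the lower half of $G$ is $e_q^\top$, and all other rows are zero. With $e=(1_N;0)$, we have

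$$F^\top\Omega(Y)G=Y,\qquad \Omega(Y)^\top e=(0;\operatorname{vec}Y).$$

Let $\Pi$ be the orthogonal projector of $\mathbb R^{2N}$ onto $\{(0;\operatorname{vec}Y):Y\in\mathcal V\}$. Its entries are multiples of $1/(2\nu)$.

Split $r=2m+4N+1$ columns into five groups, of sizes $(r_1,\dots,r_5)=(m,m,2N,2N,1)$. Let $J_l\in\mathbb R^{r_l\times r}$ select group $l$. Define four $2N\times r$ matrices by their column blocks:

$$K_2=[0,F,I,0,0],\quad K_3=[0,G,I,I,e],\quad K_4=[0,0,I,\Gamma,0],\quad K_5=[0,0,\Pi,0,0].$$

For $E=(E_2,\dots,E_5)$ with $E_j\in\mathbb R^{2N\times r_j}$, let

$$\mathcal L(E)=\sum_{j=2}^5\big(K_j^\top E_jJ_j+J_j^\top E_j^\top K_j\big).$$

**Proposition 3.2.**

1. *For each $Y\in\mathcal V$, there is $E=\widetilde O(\|Y\|)$ with $\mathcal L(E)=J_2^\top YJ_2$.*
2. *If all blocks of $\mathcal L(E)$ other than the $(2,2)$ block are $\widetilde O(\delta)$, then the $(2,2)$ block is within $\widetilde O(\delta)$ of $\mathcal V$.*

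*Proof.* Up to symmetry, the only blocks of $\mathcal L(E)$ that can be nonzero are

$$\begin{aligned}
\mathcal L_{22}&=F^\top E_2+E_2^\top F,&\mathcal L_{32}&=E_2+E_3^\top G,&\mathcal L_{33}&=E_3+E_3^\top,\\
\mathcal L_{43}&=E_3+E_4^\top,&\mathcal L_{44}&=\Gamma E_4+E_4^\top\Gamma,&\mathcal L_{35}&=\Pi E_5+E_3^\top e.
\end{aligned}$$

For the first claim, take $E_3=E_4=\Omega(Y/2)$, $E_2=E_3G$ and $E_5=-E_3^\top e$.

For the second, the bounds on $\mathcal L_{33}$, $\mathcal L_{43}$ and $\mathcal L_{44}$ show that $E_3+E_3^\top$, $E_4-E_3$ and $\Gamma E_3-E_3\Gamma$ are $\widetilde O(\delta)$. Distinct eigenvalues of $\Gamma$ differ by at least one, so $E_3=\Omega(Y)+\widetilde O(\delta)$ for some $Y$. Applying $I-\Pi$ to $\mathcal L_{35}$ shows that $Y$ is within $\widetilde O(\delta)$ of $\mathcal V$. Finally, the bound on $\mathcal L_{32}$ gives $E_2=\Omega(Y)G+\widetilde O(\delta)$, so $\mathcal L_{22}=Y+Y^\top+\widetilde O(\delta)$. ∎

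### 3.3 Construction of the instance

Let $M=m^{c_1}$. The constant integer $c_1$ is so large that each $\widetilde O(1/M)$ term below has norm at most $m^{-2}$. Set

$$\tau_1=1,\qquad \tau_j=M^{-2j-7},\qquad a_j=M^{4j-2}\tau_j^{-2}\qquad(2\le j\le5),$$

$$a_6=M^{100},\qquad s_1=0,\qquad s_2=\kappa\tau_2^{-2},\qquad s_j=a_j\quad(3\le j\le5).$$

Let $T$, $S$ and $\Theta$ be the $r\times r$ diagonal matrices that equal $\tau_l$, $s_l$ and $M^{1-4l}$, respectively, on group $l$.

The $n=2r+8N$ rows form six blocks. Block 1 has $r$ rows, blocks 2 to 5 have $2N$ rows each, and block 6 has $r$ rows. Let $\widetilde A$ be diagonal, equal to $0$ on block 1 and to $a_j$ on block $j\ge2$. Put

$$V=[e_1,\dots,e_k],\qquad A=\widetilde A-VV^\top,\qquad U_0=[e_{k+1},\dots,e_{k+m}]\in\mathbb R^{r\times m}.$$

We also write $V$ for its restriction to block 1.

With $\theta=1-1/M$, define

$$\Sigma(W)=(J_1+J_2)^\top(J_1+J_2)+J_2^\top WJ_2,$$

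$$\Psi=I-T\Big(\theta\,\Sigma(W_0)+\sum_{j=2}^5M^{4j}K_j^\top K_j+\Theta\Big)T .$$

Each $K_j$ vanishes on group 1, and $\tau_l\le M^{-11}$ for $l\ge2$. Hence $\Psi=I-\theta J_1^\top J_1+\widetilde O(M^{-2})\succ0$. In polynomial time, compute a matrix $Y_0=\Psi^{1/2}+\widetilde O(M^{-60})$ whose entries are multiples of $M^{-60}$.

Let $X^0$ have the row blocks

$$U_0J_2T,\qquad M^{2j}K_jT\quad(2\le j\le5),\qquad Y_0,$$

and set $B=\widetilde AX^0+X^0S$. All numerators and denominators are bounded by a fixed power of $M$.

Put $c_0=\frac12\langle X^0,B\rangle+\frac12\operatorname{tr}S$. For every $X\in\mathbb R^{n\times r}$, expanding the square gives

$$g(X):=f(X)+c_0=\tfrac12\mathcal Q(X)+\tfrac12\langle S,I-X^\top X\rangle-\tfrac12\|V^\top X\|^2,\tag{7}$$

where $\mathcal Q(X)=\langle X-X^0,\widetilde A(X-X^0)+(X-X^0)S\rangle$.

Write the row blocks of an arbitrary $X$ as

$$ZT,\qquad (M^{2j}K_j+M^{-2j}\mathcal E_j)T\quad(2\le j\le5),\qquad Y_0+\mathcal E_6,$$

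where $Z=[Z_1,\dots,Z_5]$. Then

$$\begin{aligned}
\mathcal Q(X)={}&\kappa\|Z_2-U_0\|^2+\sum_{l=3}^5M^{4l-2}\|Z_l\|^2\\
&+\sum_{j=2}^5\sum_{l=1}^5w_{jl}\|\mathcal E_jJ_l^\top\|^2+\langle\mathcal E_6,\mathcal E_6(a_6I+S)\rangle,
\end{aligned}\tag{8}$$

with $w_{jl}=M^{-4j}(a_j+s_l)\tau_l^2$. The scales were chosen so that

$$M^{-2}\le w_{jj}\le2M^{-2},\qquad w_{jl}\ge M^2\quad(l\ne j).\tag{9}$$

Indeed, for $l<j$ the $a_j$ term gives $M^{-2}(\tau_l/\tau_j)^2\ge M^2$. For $l>j$, the $s_l$ term gives $M^{4(l-j)-2}\ge M^2$. Thus row block $j$ can move cheaply only in column group $j$.

Since $\|T^{-1}\|_2^2=M^{34}$, the definition of $\Psi$ gives, whenever $\|\mathcal E_6\|\le1$,

$$\begin{aligned}
T^{-1}(I-X^\top X)T^{-1}={}&\theta\,\Sigma(W_0)+\Theta-Z^\top Z\\
&-\sum_{j=2}^5\big(K_j^\top\mathcal E_j+\mathcal E_j^\top K_j+M^{-4j}\mathcal E_j^\top\mathcal E_j\big)\\
&+\widetilde O\big(M^{-26}+M^{34}\|\mathcal E_6\|\big).
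\end{aligned}\tag{10}$$

### 3.4 The two optimal values

**Proposition 3.3.** *For a yes-instance, $\displaystyle\min_{St(n,r)}g\le-\frac k{2(1+\kappa)}+\widetilde O(1/M)$.*

*Proof.* Take $R$ from Prop. 3.1 and put $W=tRR^\top$. Define

$$\widehat Z_1=U_0+\big(\sqrt t\,V-(1-y)U_0R\big)R^\top,\qquad L=\sqrt t\,U_0R-yV,\qquad \widehat Z_2=\widehat Z_1+\sqrt t\,LR^\top .$$

The matrix $[\widehat Z_1,L]$ has orthonormal columns. Hence $\widehat Z=[\widehat Z_1,\widehat Z_2,0,0,0]$ satisfies $\widehat Z^\top\widehat Z=\Sigma(W)$. Also, $\widehat Z_2-U_0=(1-y)\widehat Z_1RR^\top$ and $V^\top\widehat Z_1=\sqrt t\,R^\top$. Therefore

$$\tfrac\kappa2\|\widehat Z_2-U_0\|^2-\tfrac12\|V^\top\widehat Z_1\|^2=\tfrac k2\big(\kappa(1-y)^2-(1-y^2)\big)=-\frac k{2(1+\kappa)}.\tag{11}$$

By Prop. 3.2, choose $E=\widetilde O(1)$ with $\mathcal L(E)=\theta J_2^\top(W_0-W)J_2$. Define $X$ by $Z=\sqrt\theta\,\widehat Z$, $\mathcal E_j=E_jJ_j$ for $2\le j\le5$, and $\mathcal E_6=0$. The right-hand side of (10) becomes

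$$\Theta-\sum_{j=2}^5M^{-4j}J_j^\top E_j^\top E_jJ_j+\widetilde O(M^{-26}).$$

This matrix lies between $0$ and $2\Theta$, because $\Theta$ equals $M^{1-4l}\ge M^{-19}$ on group $l$. Thus $X^\top X\preceq I$, and

$$\langle S,I-X^\top X\rangle\le2\sum_lr_ls_l\tau_l^2M^{1-4l}=\widetilde O(1/M).$$

By (7), (8), (9) and (11), $g(X)$ satisfies the claimed bound. Prop. 2.1 then gives a point of $St(n,r)$ that is no worse. ∎

**Proposition 3.4.** *For a no-instance, $\displaystyle\min_{St(n,r)}g\ge-\tfrac k2(1-\kappa)^2-4k\sqrt\eta$.*

*Proof.* It suffices to consider $X\in St(n,r)$ with $g(X)\le0$. Then (7) gives $\mathcal Q(X)\le k$. Put $E_j=\mathcal E_jJ_j^\top$. By (8) and (9),

$$Z_2=\widetilde O(1),\qquad Z_l=\widetilde O(M^{-5})\quad(l\ge3),\qquad \mathcal E_6=\widetilde O(M^{-50}),$$

$$E_j=\widetilde O(M),\qquad \mathcal E_j=E_jJ_j+\widetilde O(1/M)\qquad(2\le j\le5).$$

Moreover, $\|Z_1\|_2\le1$, since $Z_1$ is a submatrix of $X$. The left-hand side of (10) vanishes, so

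$$Z^\top Z+\mathcal L(E)=\Sigma(W_0)+\widetilde O(1/M).$$

Blocks of $\mathcal L(E)$ with an index equal to 1 are zero. By the last display, blocks with an index at least 3 are $\widetilde O(1/M)$. Prop. 3.2 therefore gives $W\in W_0+\mathcal V$ such that, up to errors $\widetilde O(1/M)$,

$$Z_1^\top Z_1=I,\qquad Z_1^\top Z_2=I,\qquad Z_2^\top Z_2=I+W.$$

It follows that $(Z_2-Z_1)^\top(Z_2-Z_1)=W+\widetilde O(1/M)$. In particular $W\succeq-I/m$, and Prop. 3.1 yields $\|Z_2-Z_1\|_2^2\le2\eta$.

Choose orthonormal $\rho_1,\dots,\rho_k\in\mathbb R^m$ whose span contains the row space of $V^\top Z_1$. Put $y_i=(1-|V^\top Z_1\rho_i|^2)^{1/2}$. The unit vector $U_0\rho_i$ is orthogonal to $V$, and $1-\eta\le|Z_1\rho_i|^2\le1$. Hence $\langle Z_1\rho_i,U_0\rho_i\rangle\le y_i$, and

$$|(Z_2-U_0)\rho_i|^2\ge|(Z_1-U_0)\rho_i|^2-4\sqrt{2\eta}\ge2-2y_i-7\sqrt\eta .$$

Finally, $\|V^\top X\|^2=\|V^\top Z_1\|^2+\widetilde O(1/M)$. Thus (7) and (8) give

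$$g(X)\ge\sum_{i=1}^k\Big(\kappa(1-y_i)-\tfrac12(1-y_i^2)\Big)-4k\sqrt\eta .$$

Each summand equals $\frac12(y_i-\kappa)^2-\frac12(1-\kappa)^2$. ∎

*Proof of Theorem 1.* Add $(i/M)I_r$ to row block 1 of $B$, choosing $i\in\{0,\dots,r\}$ so that this block becomes nonsingular. Then $V_g^\top B$ is nonsingular, and $f$ changes by $\widetilde O(1/M)$ on $St(n,r)$.

Set $\mu=-c_0-\frac k{2(1+\kappa)}+\frac1m$. By Prop. 3.3, a yes-instance has $f^*\le\mu$. By Prop. 3.4, for large $m$ a no-instance has

$$f^*\ge\mu+k\big(\psi(\kappa)-5\sqrt\eta\big),\qquad \psi(\kappa)=\frac1{2(1+\kappa)}-\frac{(1-\kappa)^2}2 .$$

Let $\kappa_*=1-\ell_*^2/2=0.8546\ldots$. The equation $\ell_*^3-4\ell_*+2=0$ gives $1+\kappa_*=1/\ell_*$, and hence

$$\psi(\kappa_*)=\tfrac12\ell_*-\tfrac18\ell_*^4=\tfrac34\ell_*-\tfrac12\ell_*^2=\gamma .$$

It remains to choose a rational $\kappa$ near $\kappa_*$ and a small $\eta$ such that $\psi(\kappa)-5\sqrt\eta>\gamma-\varepsilon$. ∎

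## 4 Algorithms

**Theorem 2.** *Fix $k\ge1$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm with the following property. Given rational $A$, $B$ and $C\succ0$ such that exactly $k$ eigenvalues of $A$ lie strictly below $d_r$, it returns $X\in St(n,r)$ with $f(X)\le f^*+(\gamma+\varepsilon)\omega$.*

We use the normalization of Section 2 and argue in exact arithmetic. Finite precision is treated in Appendix A.2.

### 4.1 Two estimates for the surrogate model

Given $P$, take $X_P$, $S$ and $q$ from Prop. 2.2, and put

$$H=\widetilde A+X_PSX_P^\top\succeq0 .$$

This matrix bounds the cost of an arbitrary move from below, and the cost of a rotation from above.

**Proposition 4.1.**

1. *If $X\in St(n,r)$, $\Delta=X-X_P$ and $RR^\top\preceq C$, then $q(\Delta)\ge\langle\Delta R,H\Delta R\rangle$.*
2. *If $Q\in\mathbb R^{n\times n}$ is orthogonal, then $q(QX_P-X_P)\le\langle H,2I-Q-Q^\top\rangle$.*

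*Proof.* For the first claim, $\langle\Delta,\widetilde A\Delta C\rangle\ge\langle\Delta R,\widetilde A\Delta R\rangle$. Also $\|XR\|_2\le1$ and $\Delta^\top X=-X_P^\top\Delta$, so

$$\langle\Delta,\Delta S\rangle\ge\|S^{1/2}\Delta^\top XR\|^2=\|S^{1/2}X_P^\top\Delta R\|^2 .$$

Add the two inequalities.

For the second claim, use $X_PCX_P^\top\preceq I$ together with

$$(Q-I)(Q-I)^\top=(Q-I)^\top(Q-I)=2I-Q-Q^\top.\qquad∎$$

### 4.2 Subspace selection

Fix $\eta\le\min(1,\varepsilon/7)$ with $1/\eta$ a positive integer. Divide $[0,\eta^{-2})$ into $\eta^{-3}$ half-open intervals of length $\eta$, and let $\Pi_j$ be the corresponding spectral projectors of $H$. Define three subspaces:

- $\mathcal U\subset\mathbb R^n$ is spanned by the columns of all the matrices $\Pi_jV$.
- $\mathcal U'$ is the orthogonal complement of $\mathcal U$ in the range of $\sum_j\Pi_j$.
- $\mathcal K\subset\mathbb R^r$ is spanned by the columns of $P$, the columns of $\xi(X_P)$, and $C^{1/2}X_P^\top\mathcal U$.

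Then $\dim\mathcal U\le k\eta^{-3}$ and $\dim\mathcal K\le N:=3k\eta^{-3}$. Let $\Pi$ be the orthogonal projector onto $\mathcal K^\perp$.

Each $\Pi_j$ preserves $\mathcal U$. On the range of $\sum_j\Pi_j$, the matrix $H$ is within $\eta$ of a linear combination of the $\Pi_j$. Consequently,

$$V^\top w=0,\qquad |u^\top Hw|\le\eta|u||w|\qquad(u\in\mathcal U,\ w\in\mathcal U').\tag{12}$$

An *admissible rotation* has the form

$$Q=I+\sum_{a=1}^p\Big[(\cos\phi_a-1)(\hat u_a\hat u_a^\top+\hat w_a\hat w_a^\top)+\sin\phi_a(\hat u_a\hat w_a^\top-\hat w_a\hat u_a^\top)\Big],$$

where $0\le p\le k$, the $\hat u_a\in\mathcal U$ are orthonormal, and the $\hat w_a\in\mathcal U'$ are orthonormal. Put $J=\sum_a\sin\phi_a\,\hat u_a\hat w_a^\top$ and

$$\Phi(Q)=\tfrac12\|\Pi C^{1/2}X_P^\top J^\top V\|^2-\tfrac12\langle H,2I-Q-Q^\top\rangle .$$

The matrix $\Pi C^{1/2}X_P^\top$ annihilates $V$ and $\mathcal U$, and $\Pi P=0$. With (12), this gives

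$$\Pi\big(\xi(QX_P)-P\big)=\Pi C^{1/2}X_P^\top J^\top V.$$

By (5), (6) and Prop. 4.1, we obtain

$$f(QX_P)\le f_P(X_P)-\Phi(Q).\tag{13}$$

### 4.3 Outline of the algorithm

Put $\theta=\eta/(kN)$.

> **Algorithm 1.** Regularization followed by rotation
>
> **Data:** normalized $A$, $B$, $C$, and the parameter $\eta$.
> **Result:** a point of $St(n,r)$.
>
> 1. Start with the list containing only $P=0$.
> 2. Repeat $\lfloor k/\theta^2\rfloor+1$ times. For each $P$ in the current list:
>    - compute $X_P$, $H$, $\mathcal U$, $\mathcal U'$ and $\mathcal K$;
>    - find an admissible $Q$ with $\Phi(Q)\ge\max\Phi-\eta$, and record $QX_P$;
>    - replace $P$ by all matrices $P\pm\theta\,be_i^\top$, where $i\in[k]$ and $b$ runs over an orthonormal basis of $\mathcal K$.
> 3. Return the recorded point with the smallest value of $f$.

Fix a global minimizer $X^*$. Call $P$ *good* if $\Xi=\xi(X^*)-P$ satisfies

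$$\|\Xi\|^2\le k,\qquad \|(I-\Pi)\Xi\|\le\eta .$$

The next proof is an energy-increment argument in the manner of [FK99].

**Proposition 4.2.** *Algorithm 1 processes a good $P$.*

*Proof.* The first condition holds at $P=0$. Suppose it holds at $P$ and the second fails. Then $|\langle\Xi,be_i^\top\rangle|\ge\eta/\sqrt{kN}\ge\theta$ for some $b$ and $i$. One successor of $P$ therefore reduces $\|\Xi\|^2$ by at least $\theta^2$. This can happen at most $k/\theta^2$ times. ∎

### 4.4 Analysis of the rotation

**Proposition 4.3.** *If $P$ is good, then $\max\Phi\ge f_P(X_P)-f^*-\gamma k-5k\eta$.*

*Proof.* **Step 1: reduction to $k$ columns.** Let $\Delta=X^*-X_P$. By (5) and (6),

$$f_P(X_P)-f^*=\tfrac12\|\Xi\|^2-\tfrac12q(\Delta).\tag{14}$$

The left-hand side is nonnegative, so $q(\Delta)\le k$.

Choose $O\in\mathbb R^{r\times k}$ such that $OO^\top$ is the orthogonal projector onto the range of $\Pi\Xi$. Put

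$$R=C^{1/2}O,\qquad Z_0=X_PR,\qquad Z=X^*R.$$

Then $RR^\top\preceq C$ and $Z^\top Z=Z_0^\top Z_0\preceq I$. The columns of $O$ lie in $\mathcal K^\perp$. Hence the columns of $Z_0$ are orthogonal to $V$ and to $\mathcal U$, and $Z^\top V=O^\top\Xi$. In particular,

$$\|\Xi\|^2\le\|V^\top Z\|^2+\eta^2 .$$

Decompose

$$Z-Z_0=U-W+Y,$$

where the columns of $U$ lie in $\mathcal U$, those of $W$ lie in $\mathcal U'$, and those of $Y$ lie in the spectral subspace of $H$ for $[\eta^{-2},\infty)$. After multiplying $O$ on the right by an orthogonal matrix, we may assume that the columns of $U$ are mutually orthogonal.

We have $\|U\|\le\sqrt k$ and $\|W\|\le2\sqrt k$. Prop. 4.1 gives

$$k\ge q(\Delta)\ge\langle U-W,H(U-W)\rangle+\eta^{-2}\|Y\|^2,$$

so $\|Y\|\le\eta\sqrt k$. By (12), $V^\top Z=V^\top U+V^\top Y$. Substituting in (14), and using (12) for the cross term, we get

$$f_P(X_P)-f^*\le\tfrac12\langle VV^\top,UU^\top\rangle-\tfrac12\langle H,UU^\top+WW^\top\rangle+4k\eta.\tag{15}$$

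**Step 2: shortening the columns of $W$.** Let $z_i,u_i,w_i,y_i$ be the columns of $Z_0,U,W,Y$. Corresponding columns of $Z$ and $Z_0$ have the same length, which is at most one. Therefore

$$|u_i|^2=|z_i|^2-|z_i-w_i+y_i|^2\le2\langle z_i,w_i\rangle-|w_i|^2+2|y_i| .$$

Consider $\chi(s)=2s\langle z_i,w_i\rangle-s^2|w_i|^2$. Let $s_i\in[0,1]$ be the least $s\ge0$ with $\chi(s)\ge|u_i|^2-2|y_i|$. If $s_i>0$, then equality holds at $s_i$ and $\chi'(s_i)\ge0$. These two facts give $s_i^2|w_i|^2\le\chi(s_i)\le|u_i|^2$.

Replace each $w_i$ by $s_iw_i$. This does not increase $\langle H,WW^\top\rangle$, so (15) remains true. In addition, we now have

$$|w_i|\le|u_i|,\qquad \|U\|^2\le2\langle Z_0,W\rangle-\|W\|^2+2k\eta.\tag{16}$$

**Step 3: a random rotation.** Take a reduced singular value decomposition $W=\sum_{a=1}^p\ell_a\hat w_ag_a^\top$, with all $\ell_a>0$. Let $\widehat U$ have the columns $u_i/|u_i|$, with a zero column where $u_i=0$. Let $D$ be a $k\times k$ diagonal matrix of independent uniform signs, and put $\hat u_a=\widehat UDg_a$.

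By (16), each $g_a$ is supported on indices with $u_i\ne0$. Hence the $\hat u_a$ are orthonormal. Averaging over the signs gives

$$\mathbb E\sum_a\ell_a^2\hat u_a\hat u_a^\top=\widehat U\operatorname{diag}(|w_1|^2,\dots,|w_k|^2)\widehat U^\top\preceq UU^\top.\tag{17}$$

Put $\lambda_a=\min(\ell_a,1)$, and define $\phi_a\in[0,\pi/3]$ by $2-2\cos\phi_a=\lambda_a^2$. Then $\sin^2\phi_a=\lambda_a^2-\lambda_a^4/4$. By (17), the resulting admissible rotation satisfies

$$\mathbb E(2I-Q-Q^\top)\preceq UU^\top+WW^\top,\qquad \mathbb E\,JJ^\top\preceq UU^\top.\tag{18}$$

Since $OO^\top\preceq\Pi$, the first term of $\Phi(Q)$ is at least $\frac12\|V^\top JZ_0\|^2$. Subtracting $\mathbb E\,\Phi(Q)$ from (15) and using (18), we obtain

$$f_P(X_P)-f^*-\mathbb E\,\Phi(Q)\le\tfrac12\langle VV^\top,L\rangle+4k\eta,\qquad L=UU^\top-\mathbb E\,JZ_0Z_0^\top J^\top.\tag{19}$$

**Step 4: the constant.** By (18) and $\|Z_0\|_2\le1$, we have $L\succeq0$. Hence $\langle VV^\top,L\rangle\le\operatorname{tr}L$. Put $c_a=|Z_0^\top\hat w_a|\le1$. Then $\langle Z_0,W\rangle\le\sum_a\ell_ac_a$, and (16) gives

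$$\operatorname{tr}L\le\sum_{a=1}^p\Big(2\ell_ac_a-\ell_a^2-(\lambda_a^2-\lambda_a^4/4)c_a^2\Big)+2k\eta .$$

Replacing $\ell_a$ by $\lambda_a$ does not decrease a summand, because $c_a\le1$. The resulting expression is nondecreasing in $c_a\in[0,1]$. Each summand is therefore at most

$$2\big(\lambda_a-\lambda_a^2+\lambda_a^4/8\big)\le2\gamma .$$

Thus $\frac12\operatorname{tr}L\le\gamma k+k\eta$, and (19) completes the proof. ∎

*Proof of Theorem 2.* By Props. 4.2 and 4.3 and inequality (13), some recorded point has value at most $f^*+(\gamma+6\eta)k$. It remains to bound the running time.

The number of matrices $P$ depends only on $k$ and $\eta$. By Prop. 2.1, computing $X_P$ is a convex problem.

To maximize $\Phi$, note that $\dim\mathcal U\le k\eta^{-3}$ and that $H\preceq\eta^{-2}I$ on $\mathcal U\oplus\mathcal U'$. Hence $\Phi$ is Lipschitz in the $\hat u_a$ and $\phi_a$, with a constant depending only on $k$ and $\eta$. It suffices to enumerate these variables over a net of constant size.

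For each point of the net, $\Phi$ is quadratic in the coordinates of $\hat w_1,\dots,\hat w_p$ in $\mathcal U'$. The constraints are $p(p+1)/2$ quadratic equations, to which we may add $\sum_a|\hat w_a|^2\le p$. We use the following theorem of Bienstock [Bie16]. Consider a feasible quadratic program with a fixed number of quadratic inequality constraints, one of them strictly convex. Then a point that is feasible and optimal to within $\delta$ can be computed in time polynomial in the input size and $\log(1/\delta)$.

Applying this theorem and orthonormalizing the result gives the required $Q$. The remaining allowance $k\eta$ absorbs the rounding errors of Appendix A.2. ∎

### 4.5 Complexity and outlook

Algorithm 1 serves to locate the threshold. Its dependence on $k$ and $1/\varepsilon$ is far too large for practical use. Since SSM does not increase $f$, it can be started from the output without losing the guarantee. By Theorem 1, no choice of subspaces, restarts or initialization gives SSM a constant below $\gamma$ in polynomial time, unless P = NP.

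The number of columns must grow in Theorem 1, because for fixed $r$ Bienstock's theorem applies to (1) directly. Our algorithm requires $k$ to be fixed. When $k$ is part of the input, Theorem 1 and Prop. 2.3 place the threshold between $\gamma\omega$ and $\omega/2$, and we do not know its value.

## A Auxiliary propositions

### A.1 Proof of Proposition 3.1

For a yes-instance, take an independent set $\{i_1,\dots,i_h\}$. Let column $a$ of $R$ be $h^{-1/2}\sum_be_{(a,b,i_b)}$. Then $R\in St(m,k)$. The matrix $tRR^\top$ vanishes at conflicting pairs, and its diagonal sums to $t/h$ on each cell. Hence $tRR^\top\in W_0+\mathcal V$.

For a no-instance, we use a thresholding argument of the kind used to round the theta function [AK98]. The matrix $W'=W+I/m$ is positive semidefinite and vanishes at conflicting pairs. Its diagonal sums to at most $2/h$ on each cell, and it is block diagonal with respect to the index $a$.

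Suppose some block has an eigenvalue larger than $\eta$. Write this block as the Gram matrix of vectors $g_p$. Then $|g_p|^2\le2/h$ and $\sum_p|g_p|^2\le2$, and some unit vector $u$ satisfies $\sum_p(u^\top g_p)^2>\eta$. Let

$$\mathcal T=\{p:(u^\top g_p)^2>\tfrac\eta4|g_p|^2\}.$$

Indices outside $\mathcal T$ contribute at most $\eta/2$ to $\sum_p(u^\top g_p)^2$. Therefore $|\mathcal T|>\eta h/4$.

Pairwise conflicting indices in $\mathcal T$ have orthogonal nonzero vectors. By Bessel's inequality, there are fewer than $c=4/\eta$ of them. Pairwise nonconflicting indices give an independent set of the graph, so there are at most $\alpha=\lfloor\nu^\beta\rfloor$ of them. The Ramsey bound of [ES35] now gives

$$|\mathcal T|<\binom{\alpha+c-1}{c-1}\le(\alpha+1)^c\le2^c\nu^{1/4}.$$

For large $\nu$, this contradicts $|\mathcal T|>\eta\sqrt\nu/4$. Hence $W\preceq W'\preceq\eta I$. ∎

### A.2 Finite precision

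Let $L$ be the input size. Root separation gives $\omega\ge2^{-\operatorname{poly}(L)}$, so it suffices to make all errors smaller than $2^{-p(L)}$ for a large polynomial $p$. Call such errors *negligible*. We use the standard facts that a symmetric matrix can be diagonalized with negligible backward error in polynomial time, and that orthonormal frames can be approximated by rational ones through Householder reflections.

Section 4 uses only the conditions $\widetilde A\succeq0$, $\dim\ker\widetilde A\ge r$, $\|V\|_2\le1$ and $0\prec C\preceq I$. After a negligible change of the normalized data, we may assume that these conditions hold and that $\widetilde A$, $V$, $B$ and $C^{1/2}$ are rational.

The ellipsoid method [GLS88] minimizes $f_P$ over $\{\|X\|_2\le1\}$ with negligible error. We then apply Prop. 2.1, whose at most $r$ steps accumulate errors additively. This gives a rational $X_P\in St(n,r)$ with negligible error.

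Put $G=B_P-\widetilde AX_PC$ and $S=(G^\top G)^{1/2}$. The quantity $\|G\|_*-\langle G,X_P\rangle$ is negligible, since otherwise a step toward a polar factor of $G$ would decrease $f_P$ by a non-negligible amount. Moreover,

$$\|G-X_PS\|^2\le2\|G\|_2\big(\|G\|_*-\langle G,X_P\rangle\big).$$

Hence (6) holds with a negligible additive error.

Finally, replace $H$ by a nearby positive semidefinite matrix with a rational spectral decomposition. This adds a negligible error to Prop. 4.1. The subspaces $\mathcal U$, $\mathcal U'$ and $\mathcal K$ are now rational and can be computed exactly, and orthonormal bases for them can be approximated. The search has constant depth, so all bit lengths remain polynomial.

## References

[AK98] N. Alon and N. Kahale. Approximating the independence number via the ϑ-function. *Math. Program.* 80 (1998), 253–264.

[Bie16] D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM J. Optim.* 26 (2016), 488–498.

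[CCH24] P. Chen, C.-K. Cheng and C. Holtz. Sequential subspace methods on Stiefel manifold optimization. arXiv:2404.13301.

[CX26] Y. Chen and Y. Xia. A rank-one linear term makes orthogonal trace minimization NP-hard. arXiv:2612.06647.

[ES35] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Math.* 2 (1935), 463–470.

[FK99] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19 (1999), 175–220.

[GLS88] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[Hås99] J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Math.* 182 (1999), 105–142.

[HP05] W. W. Hager and S. Park. Global convergence of SSM for minimizing a quadratic over a sphere. *Math. Comp.* 74 (2005), 1413–1423.

[LLT26] Z. Lai, L.-H. Lim and T. Tang. Stiefel optimization is NP-hard. *Optim. Lett.* 20 (2026), 1011–1023.

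[Nem07] A. Nemirovski. Sums of random symmetric matrices and quadratic optimization under orthogonality constraints. *Math. Program.* 109 (2007), 283–317.

[NRV14] A. Naor, O. Regev and T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. *Theory Comput.* 10 (2014), 257–295.

[NS27] Nonsymmetric orthogonal trace optimization: strong NP-hardness and a sharp two-thirds range guarantee. Preprint, arXiv:2612.46844.

[Shu26] K. Shu. The unbalanced Procrustes problem is NP-hard. arXiv:2612.01913.

[So11] A. M.-C. So. Moment inequalities for sums of random matrices and their applications in optimization. *Math. Program.* 130 (2011), 125–151.

[TKLL26] T. Tang, Y. Khoo, Z. Lai and L.-H. Lim. Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time. arXiv:2611.37748.

[ZQD07] Z. Zhang, Y. Qiu and K. Du. Conditions for optimal solutions of unbalanced Procrustes problem on Stiefel manifold. *J. Comput. Math.* 25 (2007), 661–671.

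[Zuc07] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory Comput.* 3 (2007), 103–128.
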